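# CHANGE DETECTION FOR NON-STATIONARY LINEAR BANDITS AGAINST ADAPTIVE ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear bandit algorithms that attain optimal dynamic regret without knowing the amount of change assume that the parameter path is fixed in advance. We determine the cost of letting the parameter react to all past actions and rewards, for a fixed action set and i.i.d. sub-Gaussian noise of unknown law. We give a detect-and-restart algorithm whose regret is, with high probability,
$$\widetilde O\big(d^{2/3}B^{1/3}T^{2/3}+\sqrt d\,T^{3/5}+d^2\sqrt T\big),$$
where $d$ is the dimension, $T$ the horizon and $B$ the unknown total variation. For fixed $d$, this is the minimax rate for all $T^{-1/5}\le B\le T$. For an unknown number $M$ of stationary segments, another value of the algorithm's tuning parameter gives $\widetilde O(\sqrt{MT}+T^{3/4})$ in fixed dimension. Neither of the exponents $3/5$ and $3/4$ can be lowered, even with two actions and Gaussian noise. For binary rewards, whose noise law depends on the mean, no exponent below 1 is attainable.

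***Index Terms*—** Change Detection, Linear Bandits, Adaptive Adversary, Dynamic Regret, Lower Bounds

## 1. INTRODUCTION

In a linear bandit, a learner repeatedly selects a feature vector and observes its inner product with an unknown parameter, corrupted by noise [1]. In applications the parameter moves, often because of the learner. Users tire of what they are shown, competitors respond to prices, and early ratings affect later demand. We call an environment *adaptive* if it may react to the past, and *oblivious* if its path is fixed beforehand.

Gradual change is measured by the total variation $B$ of the parameter, and has minimax regret of order $d^{2/3}B^{1/3}T^{2/3}$ [2, 3]. Abrupt change is measured by the number $M$ of stationary segments, and has minimax regret of order $d\sqrt{MT}$. A common response to abrupt change is to restart a stationary algorithm when a detector fires [4, 5, 6]. Meng and Wu [4] analyze such a framework, called LBCD, under Gaussian noise and a minimum jump in the mean of every action. Their experiments suggest that detection also copes with gradual drift.

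When neither $B$ nor $M$ is known, the optimal rates are obtained by exploring in randomly timed bursts [7, 8, 9, 10]. In particular, [10] attains both linear bandit rates. Tuning by a second bandit algorithm costs an additive $T^{3/4}$ [3]. All these guarantees require an oblivious environment. The recent bounds of [11] allow adaptive action sets, but are stated for known $B$ and an oblivious parameter path. For adaptive environments the known results are negative. Marinov and Zimmert [12] showed that optimal switching regret cannot be attained for all numbers of switches at once, and [13] proves a related impossibility for deterministic losses.

We show that, for a fixed action set and i.i.d. noise as in [4], the minimax rate for gradual change remains attainable against adaptive environments unless $B$ is very small. To our knowledge, this is the first such guarantee that needs no knowledge of $B$. We also find the exact price. The table gives the smallest exponent $a$ for which each guarantee is possible, in fixed dimension and up to logarithms.

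| Guarantee, with $B$ and $M$ unknown | Oblivious [9, 10] | Adaptive, i.i.d. noise | Adaptive, binary rewards |
|---|---|---|---|
| $B^{1/3}T^{2/3}+T^a$ | $1/2$ | $\mathbf{3/5}$ | $1$ |
| $\sqrt{MT}+T^a$ | $1/2$ | $\mathbf{3/4}$ | $1$ |

Two observations explain the exponent $3/5$. First, an adaptive environment can conceal a change by correlating its moves with past noise, but doing so uses up variation. Among $n$ monitored samples it can conceal a cumulative squared error of order $B^{1/2}n^{1/4}$, and a statistic built from moving averages exposes anything larger. Second, a concealed error still inflates the variance of the residuals, so it cannot exceed order $\sqrt n$. Our lower bound attains the smaller of these two limits by steering the learner's posterior.

Several ingredients are borrowed. These are elimination with optimal designs [14], sampling in inverse proportion to estimated gaps [15], and raising exploration as restarts accumulate [5]. Tests of the amount of variation appear in [16], and the use of a quadratic statistic to detect an error before it can be learned appears in [17]. Our contribution is a test that withstands adaptive concealment, together with the matching constructions.

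## 2. PROBLEM FORMULATION AND LOWER BOUNDS

The learner knows $T$ and a compact action set $\mathcal A$ in the unit ball of $\mathbb R^d$. In round $t$ the environment selects $\theta_t$ with $\|\theta_t\|\le1$. It may use private randomness and the entire past, including the learner's past random draws. The learner then selects $A_t\in\mathcal A$ and observes
$$X_t=\langle A_t,\theta_t\rangle+\eta_t .$$
The $\eta_t$ are i.i.d., centered and 1-sub-Gaussian, and each is independent of everything that precedes it. Their law, including their variance $\sigma^2$, is unknown. Define
$$R(T)=\sum_{t\le T}\max_{a\in\mathcal A}\langle a-A_t,\theta_t\rangle,\qquad B=\sum_{t<T}\|\theta_{t+1}-\theta_t\|,\qquad M=1+\sum_{t<T}\mathbf 1\{\theta_{t+1}\ne\theta_t\}.$$
Both $B$ and $M$ may be random. We assume nothing about the sizes or spacing of changes. The notation $\widetilde O$ hides powers of $\log(dT/\delta)$, where $\delta\le1/2$ is the failure probability.

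The first theorem shows that low regret in stationary environments has a price in adaptive ones. All proofs are in the appendices.

**Theorem 1.** *There are universal constants $c,C,T_0>0$ with the following property. Let $d=1$, $\mathcal A=\{0,1\}$, $T\ge T_0$ and $\sqrt T\le\Gamma\le T$, and let the noise be standard Gaussian. Suppose an algorithm has expected regret at most $\Gamma$ in every stationary environment.*

*(a) For every $B_0>0$, some adaptive environment with $B\le B_0$ gives*
$$\mathbb E R(T)\ge c\,T\min\{B_0^{2/5}\Gamma^{-3/5},\ \Gamma^{-1/3}\}.$$

*(b) For every $M_0\ge1$, some adaptive environment with $M\le M_0$ gives*
$$\mathbb E R(T)\ge c(\log T)^{-6}\,T\min\{M_0/\Gamma,\ \Gamma^{-1/3}\}.$$

*(c) If Gaussian rewards are replaced throughout by $\pm1$-valued rewards, some adaptive environment with $B,M\le C\Gamma$ gives $\mathbb ER(T)\ge cT$.*

For example, every algorithm with stationary regret $\widetilde O(\sqrt T)$ suffers $\widetilde\Omega(T^{7/10})$ in some adaptive environment with $B\le1$.

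To obtain the table, take $\Gamma=\widetilde\Theta(T^a)$ and $B_0=M_0=\Gamma^{2/3}$. Parts (a) and (b) both give regret $\widetilde\Omega(T^{1-a/3})$. This polynomially exceeds $B_0^{1/3}T^{2/3}+T^a$ when $a<3/5$, and $\sqrt{M_0T}+T^a$ when $a<3/4$. Part (c), a simple argument in the spirit of [12], gives the last column.

## 3. PROPOSED ALGORITHM

The algorithm, LBCD with energy tests (LBCD-ET), plays each selected action twice. Such a pair of rounds is a *step*. In Sections 3 and 4 and Appendix B, $t$ indexes steps. The symbols $\theta_t,X_t,\eta_t$ refer to the first round of a step, and $\theta_t',X_t',\eta_t'$ to the second.

Time is divided into *stages*, each with an exploration level $\rho=2^{-K}$. A stage consists of *epochs*, and each epoch is a run of elimination through nested *layers* $\mathcal A=\mathcal A_0\supseteq\dots\supseteq\mathcal A_K$. Put
$$\epsilon_j=2^{-j},\quad m_j=\frac{d^2}{\rho\epsilon_j},\quad q_j=\frac{\rho}{2\epsilon_j},\quad p_k=1-\sum_{j<k}q_j\ge\frac12,\quad N=\Big\lceil\frac{\rho^2T}{d^2}\Big\rceil .$$
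Let $\mathcal W_j$ be the set of powers of two in $[1/q_j,\,2d^2/\rho^2]$. Let $\ell=C_0\log(dT/\delta)$ for a sufficiently large universal constant $C_0$.

By the Kiefer–Wolfowitz theorem [18], there is a distribution $\pi_j$ on $\mathcal A_j$ whose second-moment matrix $\Sigma_j$ has range $\operatorname{span}\mathcal A_j$ and satisfies $a^\top\Sigma_j^{-1}a\le d$ on $\mathcal A_j$. Inverses are taken on this range. Define
$$H_j=\Sigma_j(I+d\Sigma_j)^{-1},\qquad \psi_j(a)=(\Sigma_j+d\Sigma_j^2)^{-1/2}a .$$
For $A\sim\pi_j$ and $a\in\mathcal A_j$, diagonalizing $\Sigma_j\preceq I$ gives
$$\mathbb E\,\psi_j(A)A^\top=H_j^{1/2},\qquad \mathbb E\,\psi_j(A)\psi_j(A)^\top\preceq I,\qquad \|\psi_j(a)\|^2\le d,\tag{1}$$
$$H_j\preceq I/d,\qquad H_j\preceq\Sigma_j\preceq2dH_j,\qquad a^\top H_j^{-1}a\le2d.\tag{2}$$

**Algorithm 1: LBCD-ET**

**Require:** an allowance $\Gamma\in[d^2\sqrt T,T]$. Set $\rho$ to the smallest power of two that is at least $\Gamma/T$.

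1. *New stage.* Set all $Q_{j,W}$ and $V_j$ to zero.
2. *New epoch.* Set $\mathcal A_0=\mathcal A$ and all vectors $w_{j,W}$ to zero.
3. For $k=0,\dots,K$, run *phase* $k$. Repeat (i)–(iv) for $m_k$ steps, then perform (v).
   - (i) Draw $J_t$, equal to $j<k$ with probability $q_j$ and to $k$ with probability $p_k$. Draw $A_t\sim\pi_{J_t}$ and play it twice.
   - (ii) For each $j<k$, put $Z_{j,t}=X_t-\langle A_t,\hat\theta_j\rangle$ and $z_{j,t}=\mathbf 1\{J_t=j\}\,q_j^{-1/2}\psi_j(A_t)Z_{j,t}$. Update
   $$V_j\leftarrow V_j+\mathbf 1\{J_t=j\}Z_{j,t}^2-q_j(X_t-X_t')^2/2 .$$
   For each $W\in\mathcal W_j$, update in this order:
   $$Q_{j,W}\leftarrow Q_{j,W}+\langle w_{j,W},z_{j,t}\rangle,\qquad w_{j,W}\leftarrow w_{j,W}+(z_{j,t}-w_{j,W})/W .$$
   - (iii) *Energy tests.* If some $Q_{j,W}>\ell^5(dN+\sqrt{dT/W})$ or some $V_j>\ell^5(d^2N+\sqrt{q_jT})$, double $\rho$ and go to 1.
   - (iv) *Window test.* If some $\|w_{j,W}\|>\ell^2\sqrt{d/W}$, go to 4.
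   - (v) Let $y_k=(m_kp_k)^{-1}\sum_t\mathbf 1\{J_t=k\}\psi_k(A_t)X_t$, summed over this phase. Let $\hat\theta_k$ minimize $\|H_k^{1/2}\theta-y_k\|$ over $\|\theta\|\le1$. Put
   $$\mathcal A_{k+1}=\{a\in\mathcal A_k:\ \max_{b\in\mathcal A_k}\langle b-a,\hat\theta_k\rangle\le\epsilon_k\}.$$
4. *End of epoch.* If $2N$ epochs have ended in this stage, double $\rho$ and go to 1. Otherwise go to 2.

The window test is a multiscale, exponentially weighted relative of the averaged-window test of [4]. It catches changes that are visible individually. The energy tests accumulate evidence across restarts, so they also catch many small changes that never trigger the window test. The repeated action lets $V_j$ subtract the unknown noise variance.

## 4. REGRET BOUNDS OF THE ALGORITHM

Layer $j$ is *monitored* during the phases $k>j$. Its signal at a monitored step, and its *energy* over the monitored steps of a stage, are
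$$f_{j,t}=\sqrt{q_j}\,H_j^{1/2}(\theta_t-\hat\theta_j),\qquad S_j=\sum_t\|f_{j,t}\|^2 .$$
All statements in this section concern the model of Section 2. They hold together on one event of probability at least $1-\delta$, with the realized values of $B$ and $M$.

**Theorem 2.** *For every stage, with level $\rho$, and every $\epsilon>0$, the regret in the first rounds of its steps is*
$$\widetilde O\Big(\rho T+\epsilon T+\frac d\rho\max_{j<K:\ \epsilon_j>\epsilon}S_j\Big),$$
*where an empty maximum is zero.*

Two quantities must therefore be controlled. False alarms raise $\rho$, and missed detections allow $S_j$ to grow.

**Lemma 1 (false alarms).** *A level $\rho$ is doubled only if*
$$\rho\le\min\big\{(d^2B/T)^{1/3},\ d\sqrt{M/T}\big\}.$$

**Lemma 2 (undetected energy).** *In every stage and for every $j<K$,*
$$S_j=\widetilde O\Big(\min\big\{dN+(dq_jTB^2)^{1/4}+B,\ \ d^2N+\sqrt{q_jT}+q_jB,\ \ d(N+M)\big\}\Big).$$

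The three bounds come from $Q_{j,W}$, from $V_j$ and from the window test, respectively.

### 4.1. Regret Bound under Gradual Change

**Theorem 3.** *For every $\Gamma\in[d^2\sqrt T,T]$, LBCD-ET satisfies*
$$R(T)=\widetilde O\Big(\Gamma+d^{2/3}B^{1/3}T^{2/3}+T\min\{dB^{2/5}\Gamma^{-3/5},\ d^{2/3}\Gamma^{-1/3}\}\Big).$$
*In particular, the choice $\Gamma=\sqrt d\,T^{3/5}+d^2\sqrt T$ gives*
$$R(T)=\widetilde O\big(d^{2/3}B^{1/3}T^{2/3}+\sqrt d\,T^{3/5}+d^2\sqrt T\big).$$

Here and below, if the stated choice of $\Gamma$ exceeds $T$, the resulting bound holds for any algorithm.

In the first display, $\Gamma$ is the regret accepted in stationary environments. The second term is the minimax rate for oblivious environments with known $B$ [3]. For fixed $d$, the third term matches Theorem 1(a) over the whole range of $\Gamma$.

### 4.2. Regret Bound under Abrupt Change

**Theorem 4.** *For every $\Gamma\in[d^2\sqrt T,T]$, LBCD-ET satisfies*
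$$R(T)=\widetilde O\Big(\Gamma+d^{3/2}\sqrt{MT}+T\min\{d^2M/\Gamma,\ d^{2/3}\Gamma^{-1/3}\}\Big).$$
*In particular, the choice $\Gamma=\sqrt d\,T^{3/4}+d^2\sqrt T$ gives $R(T)=\widetilde O(d^{3/2}\sqrt{MT}+\Gamma)$.*

For fixed $d$, the last term of the display matches Theorem 1(b) up to logarithms. We do not claim that the powers of $d$ in Theorem 4 are optimal.

## 5. CONCLUSIONS

With a fixed action set and i.i.d. noise, change detection can track an environment that reacts to the learner, without knowing how much it changes. In fixed dimension and up to logarithms, the optimal additive cost is $T^{3/5}$ for gradual change and $T^{3/4}$ for abrupt change. The analysis does not cover changing action sets, and the best dependence of the additive terms on $d$ is left open. The thresholds were chosen for the proofs and have not been tested in experiments.

## APPENDIX A. PROOF OF THEOREM 1

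### A.1. Steering the posterior

Fix $r\in(0,1/4]$ and put $n=\lceil4\Gamma/r\rceil\le5\Gamma/r$. Call a play of action 1 a *pull*. In the *null* environment $\theta\equiv-r$, each pull costs $r$. By Markov's inequality, there are fewer than $n$ pulls with null probability at least $3/4$.

In the alternative, the parameter equals $-r+U_i$ after pull $i-1$ and up to pull $i$, where $|U_i|\le1/2$. It stays constant after pull $n$. Pull $i$ reveals $Y_i=U_i+\text{noise}$. Under the null, the corresponding $Y_i$ are i.i.d. $N(0,1)$.

Let $\mu_i$ be the law of $U_i$ given $Y_{<i}$, and $\mu_i^+$ its law given $Y_{\le i}$. The environment can make $\mu_{i+1}$ any prescribed finitely supported law depending on $Y_{\le i}$. To do so, it draws $U_{i+1}$ given $U_i$ from a maximal coupling of $\mu_i^+$ and $\mu_{i+1}$. Given $Y_{\le i}$, the parameter then switches with probability $\mathrm{TV}(\mu_i^+,\mu_{i+1})$.

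**Lemma 3.** *Suppose the prescribed laws satisfy the following conditions.*

1. *For every sequence $Y$, $\ \sum_{i\le n}\big[(\int x\,d\mu_i)^2+(\int x^2d\mu_i)^2\big]\le1/8$.*
2. *With null probability at least $7/8$, every $\mu_i$ gives mass at least $1/8$ to each of $2r$ and $-2r$.*
3. *The expected number of switches in $U_1,\dots,U_n$ is at most $s$.*

*If the parameter is frozen just before its number of switches would exceed $64s$, then $\mathbb ER(T)\ge rT/32$.*

*Proof.* Consider first the unfrozen environment. We may generate $(U_i,Y_i)_{i\le n}$ in advance, independently of the learner's seed and of the rewards of action 0.

For independent $U,U'\sim\mu_i$, the $\chi^2$-divergence of $\mu_i*N(0,1)$ from $N(0,1)$ is
$$\mathbb Ee^{UU'}-1\le(\mathbb EU)^2+(\mathbb EU^2)^2 .$$
By the chain rule and $\mathrm{KL}\le\chi^2$, the law of $Y$ has relative entropy at most $1/8$ with respect to its null law. By Pinsker's inequality, the two are within $1/4$ in total variation. Hence, with probability at least $3/8$ under the alternative, there are fewer than $n$ pulls and all the mass bounds in condition 2 hold.

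When exactly $i-1<n$ pulls have occurred, the learner's history and next action depend only on $Y_{<i}$ and independent randomness. Given these, $U_i$ has law $\mu_i$. Action 0 loses $r$ if $U_i=2r$, and action 1 loses $3r$ if $U_i=-2r$. So in every round the regret is at least $r$ with probability at least $3/64$.

By Markov's inequality, freezing alters the run with probability at most $1/64$. The claim follows. ∎

In parts (a) and (b) we may assume $\Gamma r\ge1$. Otherwise $rT<\sqrt T$, and the usual stationary lower bound $\Omega(\sqrt T)$, from $\theta=\pm T^{-1/2}$, already gives regret $\Omega(rT)$.

### A.2. Part (a)

Take $r=c_1\min\{B_0^{2/5}\Gamma^{-3/5},\Gamma^{-1/3}\}$ for a small constant $c_1\le1/12$, and put $\kappa=(320\Gamma r)^{-1/2}<1/2$. All laws are supported on $\{\pm2r\}$. Write $2r\nu_i$ and $2r\nu_i^+$ for the means of $\mu_i$ and $\mu_i^+$. Set $\nu_1=0$, and let $\nu_{i+1}$ be $\nu_i^+$ clipped to $[-\kappa,\kappa]$.

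Condition 2 always holds. The sum in condition 1 is at most
$$n(4r^2\kappa^2+16r^4)\le20\Gamma r\kappa^2+80\Gamma r^3\le1/8 .$$

It remains to count switches. Since $\mathbb E[\nu_i^+\mid Y_{<i}]=\nu_i$, Pinsker's inequality gives
$$\mathbb E(\nu_i^+)^2-\mathbb E\nu_i^2=\mathbb E(\nu_i^+-\nu_i)^2\le2\,I(U_i;Y_i\mid Y_{<i})\le\mathbb EU_i^2=4r^2,$$
where $I$ denotes mutual information. Clipping gives
$$(\nu_i^+)^2-\nu_{i+1}^2\ge2\kappa|\nu_i^+-\nu_{i+1}|=4\kappa\,\mathrm{TV}(\mu_i^+,\mu_{i+1}).$$
Telescoping shows that condition 3 holds with $s=nr^2/\kappa\le90(\Gamma r)^{3/2}$.

Each switch has size $4r$. The frozen environment therefore has $B\le256rs=O(r^{5/2}\Gamma^{3/2})$, which is at most $B_0$ for small $c_1$. Lemma 3 completes the proof. ∎

### A.3. Part (b)

Here the bias of the posterior is cancelled by a hierarchy of larger but less likely values. Put
$$\lambda=\log T,\qquad r=\lambda^{-6}\min\{M_0/\Gamma,\ \Gamma^{-1/3}\},\qquad u_j=2^{j+1}r .$$
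Choose $h\ge0$ with $u_h\in(\lambda^{-2}/2,\lambda^{-2}]$, and put $b_j=4^{h-j}$ for $0\le j\le h$. Since $r\ge1/T$, we have $h=O(\lambda)$ and $n\le5T^2$.

We take $\mu_i$ proportional to weights $\alpha(\pm u_j)$, $0\le j\le h$. Write
$$F_j=\sum_{k\le j}u_k\big(\alpha(u_k)-\alpha(-u_k)\big).$$
The weights evolve as follows.

- Before pull $i$, consider in increasing order each $j$ for which $b_j$ divides $i-1$. Reset the pair $\alpha(\pm u_j)$ so that its sum is $4^{-j}$ and $F_j=0$.
- After pull $i$, multiply each $\alpha(x)$ by $e^{xY_i-x^2/2}$. This is the Bayes update.
- If a sum of $b$ consecutive observations ever exceeds $4\sqrt{b\lambda}$ in absolute value, for any $b$, abandon the construction and use $\mu_i=\delta_0$ from then on.

The null probability of abandonment is at most $2n^2e^{-8\lambda}=o(1)$.

We check by induction that the resets use nonnegative weights. Before abandonment, any run of at most $b_j$ Bayes updates multiplies a weight at $\pm u_k$, for $k\le j$, by
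$$1+O\big(u_k\sqrt{b_j\lambda}\big)=1+O(\lambda^{-3/2}2^{k-j}).$$
In particular, pair $k$ always has total weight $(1+o(1))4^{-k}$. No pair $k\le j$ is reset strictly between two resets of pair $j$. Hence
$$|F_j|\le\sum_{k\le j}O\big(u_k4^{-k}\lambda^{-3/2}2^{k-j}\big)=O(\lambda^{-1/2}\,r2^{-j}).$$
Pair $j+1$ can cancel any value of magnitude up to $u_{j+1}4^{-j-1}=r2^{-j}$. Its reset is therefore feasible for large $T$.

We now verify the conditions of Lemma 3. Since $b_h=1$, every $\mu_i$ has mean zero. Its second moment is $O(\lambda r^2)$, so the sum in condition 1 is $O(\lambda^2\Gamma r^3)=o(1)$. Before abandonment, each of $\pm2r$ has weight $1/2+o(1)$, out of a total of at most $4/3+o(1)$. This gives condition 2.

A reset of pair $j$ contributes $O(4^{-j})$ to the switching probability, and abandonment causes at most one switch. So condition 3 holds with
$$s=1+\sum_{j\le h}\frac n{b_j}\,O(4^{-j})=1+O(\lambda n4^{-h})=O(\lambda^5\Gamma r)=O(M_0/\lambda).$$
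As $M_0\ge\lambda^6\Gamma r\ge\lambda^6$, we have $64s+1\le M_0$ for large $T$. Lemma 3 completes the proof. ∎

### A.4. Part (c)

Take $r=1/4$ and let $U_1,\dots,U_n$ be independent and uniform on $\{\pm1/2\}$. The first $n$ rewards of action 1 are then i.i.d. signs with mean $-1/4$, exactly as under the null. With probability at least $3/4$ there are fewer than $n$ pulls. Until pull $n$, either action has conditional expected regret at least $1/8$ per round. Hence $\mathbb ER(T)\ge3T/32$, while $B,M\le n\le20\Gamma$. ∎

## APPENDIX B. PROOFS FOR SECTION 4

We write $\lesssim$ for inequality up to a universal constant that does not depend on $C_0$. Any such constant is smaller than $\sqrt\ell$ once $C_0$ is large. The symbol $\mathbb E_t$ denotes expectation given the past and $\theta_t$, before $J_t$ is drawn.

### B.1. The good event

**Bounded noise.** Put $p=\delta/(2T)$. Using auxiliary randomness, enlarge $\{|\eta|>\sqrt{2\log(2/p)}\}$ to an event $E$ of probability exactly $p$. On $E$, replace $\eta$ by $\mathbb E[\eta\mid E]$, whose magnitude is at most $\sqrt{2\log(1/p)}$ by sub-Gaussianity. The new noise is i.i.d. and centered, with variance at most 1. It produces the same run with probability at least $1-\delta/2$. We may therefore assume $|\eta|\le\sqrt\ell$, and we write $\sigma^2$ for the new variance.

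**Moments.** Fix $\rho$, $j$ and $W\in\mathcal W_j$, and drop these subscripts. Let $w_t$ and $w_t^+$ be the values of $w$ before and after the update at step $t$. Put
$$\omega=\ell^2\sqrt{d/W},\qquad \xi_t=z_t-f_t .$$
Set $z_t,f_t,w_t$ to zero unless the level is $\rho$ and layer $j$ is monitored. This condition is known before the step. At monitored steps, $|Z_t|\le2\sqrt\ell$ and $\mathbb E_t[Z_t^2\mid J_t,A_t]\le5$. So (1) and (2) give
$$\mathbb E_tz_t=f_t,\qquad \mathbb E_tz_tz_t^\top\preceq5I,\qquad \|z_t\|\le2\sqrt{\ell d/q},\qquad \|f_t\|\le2\sqrt{q/d}.$$
The window test ensures $\|w_t\|\le\omega$. Since $qW\ge1$, we also have $\|w_t^+\|\le\omega+\|z_t\|/W\le2\omega$.

**Concentration.** We use Freedman's inequality in the following form [19, Corollary 1.3]. Martingale differences $D_t$ in dimension at most $d$, with $\|D_t\|\le b$, satisfy
$$\Pr\Big(\Big\|\sum D_t\Big\|\ge x,\ \sum\mathbb E_t\|D_t\|^2\le v\Big)\le(d+1)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$
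Take a union bound over dyadic values of $v/b^2$, all intervals $I$, and all $\rho,j,W$. With probability at least $1-\delta/2$, every sequence used below then satisfies
$$\Big\|\sum_ID_t\Big\|\le\Big(\ell\sum_I\mathbb E_t\|D_t\|^2\Big)^{1/2}+b\ell .$$

Write $S_I=\sum_I\|f_t\|^2$. For every interval $I=[s,e]$, the moment bounds give
$$\Big|\sum_I\langle f_t,\xi_t\rangle\Big|\lesssim\sqrt{\ell S_I}+\ell^2,\tag{3}$$
$$\Big|\sum_I\langle w_t,\xi_t\rangle\Big|\lesssim\ell^4\big(\sqrt{dT/W}+d\big),\tag{4}$$
$$\Big\|\sum_IW^{-1}(1-1/W)^{e-t}\xi_t\Big\|\lesssim\ell^{3/2}\sqrt{d/W}.\tag{5}$$

In phase $j$, the vector $p_j^{-1}\mathbf 1\{J_t=j\}\psi_j(A_t)X_t$ has conditional mean $H_j^{1/2}\theta_t$ and norm $O(\sqrt{d\ell})$. If $\bar\theta$ is the average of $\theta_t$ over a completed phase $j$, it follows that
$$\|y_j-H_j^{1/2}\bar\theta\|\lesssim\ell^{3/2}\sqrt{d/m_j}.\tag{6}$$

At a monitored step, $\mathbf 1\{J_t=j\}Z_t^2$ has conditional mean $q(\sigma^2+\|\theta_t-\hat\theta_j\|_{\Sigma_j}^2)$. It is $O(\ell)$, and its conditional second moment is $O(q\ell)$. Also, $(X_t-X_t')^2/2$ is within $3\sqrt\ell\,\|\theta_t-\theta_t'\|$ of $(\eta_t-\eta_t')^2/2$, which has mean $\sigma^2$ and is $O(\ell)$. The two terms $q\sigma^2$ cancel, so at every time in a stage,
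$$\Big|V_j-q\sum_t\|\theta_t-\hat\theta_j\|_{\Sigma_j}^2\Big|\lesssim\ell^2\big(1+\sqrt{qT}+qB\big).\tag{7}$$
The sum runs over the monitored steps so far. By (2), the term subtracted from $V_j$ lies between the energy so far and $2d$ times that energy.

Finally, on every interval the first-round regret exceeds the sum of its conditional means by at most $O(\ell\sqrt T)$.

The remaining arguments are deterministic on this event. In particular, they may use intervals that depend on the entire run.

### B.2. An energy inequality

A *piece* is an interval of steps inside one epoch during which layer $j$ is monitored. For a piece $I$, let $B_I$ be the variation of $\theta_t$ inside $I$, and put $G_I=\sum_I\langle w_t,f_t\rangle$. By (4), $Q$ estimates the sum of the $G_I$. The next lemma limits how far an environment can separate $G_I$ from the energy $S_I$.

**Lemma 4.** *For every piece $I$ of length $n$ and every $W\in\mathcal W_j$,*
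$$S_I\lesssim\ell^4\big(d+\sqrt{qn}\,B_I\big),\tag{8}$$
$$|S_I-G_I|\le\tfrac12S_I+O\big(\ell^4(d+\sqrt{qW}B_I)\big).\tag{9}$$

*Proof.* Let $I=[s,e]$. Both $H_j$ and $\hat\theta_j$ are constant on $I$. By (2), the variation $v$ of $f_t$ on $I$ is at most $\sqrt{q/d}\,B_I$. Moreover, $\|f_t\|\le\sqrt{S_I/n}+v$ for every $t\in I$.

The update rule says $z_t-w_t=W(w_t^+-w_t)$. Take the inner product with $f_t$ and sum by parts:
$$S_I-G_I+\sum_I\langle\xi_t,f_t\rangle=W\Big(\langle w_e^+,f_e\rangle-\langle w_s,f_s\rangle-\sum_{t=s}^{e-1}\langle w_t^+,f_{t+1}-f_t\rangle\Big).$$
The right side is $O\big(W\omega(\sqrt{S_I/n}+v)\big)$. With (3), this gives, whenever $W\le n$,
$$|S_I-G_I|\lesssim\ell^2\big(\sqrt{dS_I}+1+\sqrt{qW}B_I\big).\tag{10}$$
For every $W$, Cauchy–Schwarz gives
$$|G_I|\le\ell^2\sqrt{dS_I\,n/W}.\tag{11}$$

To prove (8), note that $S_I\le4$ if $n<1/q$. Otherwise $\mathcal W_j$ contains a window in $[n/2,n]$, because an epoch has fewer than $2d^2/\rho^2$ steps. Add (10) and (11) for that window and solve for $S_I$.

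For $W\le n$, (9) follows from (10) and the AM–GM inequality. For $W>n$, (11) gives $|S_I-G_I|\le S_I+\ell^2\sqrt{dS_I}$, and (9) follows from (8). ∎

### B.3. Proof of Lemma 1

Let $P$ be the least number of intervals that partition the rounds so that each has variation at most $\rho$. Cutting at the changes gives $P\le M$, and cutting greedily gives $P\le1+B/\rho$. We show that the level is not doubled if $P\le N$. This suffices, since $P\ge N+1$ implies $\min\{M,B/\rho\}\ge\rho^2T/d^2$.

Suppose then that $P\le N$. Consider an epoch whose steps all begin in one interval of the partition. Projection onto the convex set $\{H_j^{1/2}\theta:\|\theta\|\le1\}$ is nonexpansive. So (2), (6) and $q_j/m_j=\rho^2/(2d^2)$ give, at every monitored step,
$$\|f_t\|\le\sqrt q\,\|H_j^{1/2}\theta_t-y_j\|\lesssim\ell^{3/2}\rho/\sqrt d\lesssim\ell^{3/2}\sqrt{d/W}.$$
The vector $w_t^+$ is a weighted sum of the vectors $f_s+\xi_s$, with total weight at most 1. By (5), $\|w_t^+\|\lesssim\ell^{3/2}\sqrt{d/W}$, so the window test does not fire.

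Thus at most $P-1$ epochs end through the window test. An epoch that runs to completion has at least $d^2/\rho^2$ steps, so there are at most $N$ of those. The count of ended epochs never reaches $2N$.

At any time in the stage, cut the monitored steps at the ends of epochs and at the boundaries of the partition. This gives at most $3N$ pieces, each with $B_I\le\rho$. Since $n,W\le2d^2/\rho^2$, Lemma 4 shows that both $\sum S_I$ and $\sum|G_I|$ are $O(\ell^4dN)$. Also, $B\le(\rho+2)P\le3N$. Now (4) and (7) give
$$Q_{j,W}\lesssim\ell^4\big(dN+\sqrt{dT/W}\big),\qquad V_j\lesssim\ell^4\big(d^2N+\sqrt{q_jT}\big).$$
So neither energy test fires. ∎

### B.4. Proof of Lemma 2

Discard the last step of the stage, which contributes at most 1 to $S_j$. On the remaining steps, all $Q_{j,W}$ and $V_j$ are within their thresholds. The stage has at most $2N$ epochs.

Sum (9) with one piece per epoch, then use (4) and the threshold for $Q_{j,W}$. For every $W\in\mathcal W_j$,
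$$S_j=\widetilde O\big(dN+\sqrt{dT/W}+\sqrt{qW}B\big).$$
The last two terms are equal at $W^*=\sqrt{dT/q}/B$, which is infinite if $B=0$. There are three cases.

- If $W^*<1/q$, take $W=1/q$. Both terms are at most $B$.
- If $W^*>2d^2/\rho^2$, take the largest window. Both terms are at most $\sqrt{dN}$.
- Otherwise take $W\in[W^*/2,W^*]$. Both terms are $O((dqTB^2)^{1/4})$.

This proves the first bound. The second follows from (7) and the threshold for $V_j$. For the third, also cut the epochs at the changes of the parameter. This gives at most $2N+M$ pieces with $B_I=0$, and we sum (8). ∎

### B.5. Proof of Theorem 2

Fix a step $t$ in phase $k$. For $j<k$, put $e_j=\max_{a\in\mathcal A_j}|\langle a,\theta_t-\hat\theta_j\rangle|$. By (2) and $q_j\epsilon_j=\rho/2$,
$$e_j^2/\epsilon_j\le4d\|f_{j,t}\|^2/\rho .$$

The maximizer of $\langle\cdot,\hat\theta_j\rangle$ on $\mathcal A_j$ belongs to $\mathcal A_{j+1}$, and every eliminated action trails it by more than $\epsilon_j$ in estimated reward. So passing from $\mathcal A_j$ to $\mathcal A_{j+1}$ lowers the best true mean by at most $(2e_j-\epsilon_j)_+\le e_j^2/\epsilon_j$. The true means of two actions in $\mathcal A_{j+1}$ differ by at most $\epsilon_j+2e_j\le2\epsilon_j+e_j^2/\epsilon_j$. Hence every action in $\mathcal A_i$, for $i\le k$, has regret at most
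$$4\epsilon_i+2\sum_{j<i}e_j^2/\epsilon_j .$$

Apply this to $A_t$, with $i$ the smaller of $J_t$ and the first index $j$ with $\epsilon_j\le\epsilon$. Since $\mathbb E_t\epsilon_{J_t}\le\epsilon_k+K\rho$, the conditional mean regret is at most
$$4(\epsilon+\epsilon_k+K\rho)+\frac{8d}\rho\sum_{j<k:\ \epsilon_j>\epsilon}\|f_{j,t}\|^2 .$$
The terms $\epsilon_k$ sum to at most $d^2/\rho$ over one phase. A stage has at most $2N(K+1)$ phases. Since $\rho T\ge d^2\sqrt T$, we have $N\le2\rho^2T/d^2$, so these terms total $\widetilde O(\rho T)$. The deviation $O(\ell\sqrt T)$ is also $\widetilde O(\rho T)$. Summing over the stage proves the theorem. ∎

### B.6. Proofs of Theorems 3 and 4

The regret in the second round of a step exceeds that in the first by at most $2\|\theta_t'-\theta_t\|$. So $R(T)$ is at most twice the first-round regret plus $2B+2$. The extra term is absorbed by both theorems, since $B\le2M\le2T$. There are $O(\log T)$ stages, so it suffices to bound each one.

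Fix a stage with level $\rho\ge\Gamma/T$, and put
$$x=\frac{dB^{2/5}}{(\rho T)^{3/5}},\qquad x'=\frac{dB}{\rho T},\qquad y=\frac{d^{2/3}}{(\rho T)^{1/3}},\qquad y'=d\rho .$$
Layers with $\epsilon_j>\epsilon$ have $q_j\le\rho/\epsilon$. Insert the three bounds of Lemma 2 into Theorem 2, choosing respectively
$$\epsilon=\rho+x,\qquad \epsilon=y+\sqrt{dB/T},\qquad \epsilon=\rho .$$
The first-round regret of the stage, divided by $T$, is then
$$\widetilde O\Big(\rho+\sqrt{dB/T}+\min\Big\{x+x',\ y+y',\ \frac{d^2M}{\rho T}\Big\}\Big).\tag{12}$$

**Theorem 3.** Put $\beta=(d^2B/T)^{1/3}$. We may assume $\beta\le1$, as otherwise the claim follows from $R(T)\le2T$. Then $\sqrt{dB/T}\le\beta$, and Lemma 1 gives $\rho\le2\Gamma/T+2\beta$.

The quantity $\min\{x+x',y+y'\}$ is at most the sum of the four pairwise minima. Weighted geometric means bound three of them:
$$\min\{x',y'\}\le\sqrt{x'y'}=\beta^{3/2}\le\beta,$$
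$$\min\{x,y'\}\le x^{5/8}y'^{\,3/8}=\beta^{3/4}\big(d^2/\sqrt T\big)^{1/4}\le\beta+\Gamma/T,$$
$$\min\{x',y\}\le\min\{x'^{\,2/5}y^{3/5},\ y\}\le\min\{x,y\}.$$
So (12) is $\widetilde O(\Gamma/T+\beta+\min\{x,y\})$. Since $\rho T\ge\Gamma$, the first claim follows. If $\Gamma\ge\sqrt d\,T^{3/5}$, then
$$\min\{x,y\}\le x^{5/6}y^{1/6}\le d^{17/18}B^{1/3}\Gamma^{-5/9}\le\beta,$$
which proves the second claim. ∎

**Theorem 4.** Lemma 1 gives $\rho\le2\Gamma/T+2d\sqrt{M/T}$, and $B\le2M$. With $g=d^2M/(\rho T)$,
$$\min\{y+y',g\}\le\min\{y,g\}+\sqrt{y'g}=\min\{y,g\}+d^{3/2}\sqrt{M/T}.$$
Substituting this in (12) and using $\rho T\ge\Gamma$ proves the first claim. If $\Gamma\ge\sqrt d\,T^{3/4}$, then $Ty\le\sqrt d\,T^{3/4}\le\Gamma$, which proves the second. ∎
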